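# Exact detection rates for change-point tests evaluated at the observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change-point tests of Holmes, Kojadinovic and Quessy compare empirical distribution functions at the observed points only. The price of this restriction in dimension $d\ge2$ is determined, the size of a change being the Kolmogorov distance between the laws before and after it. For densities of smoothness $s$ in $L^1$, the smallest change that is always detected has exact order $n^{-s/(2s+2d-2)}$ for the Kolmogorov–Smirnov statistic based on orthants, $n^{-s/(3s+2d-2)}$ for its Cramér–von Mises analogue, and $n^{-s/(3s+d-1)}$ for the Cramér–von Mises statistic based on half-spaces. By comparison, a supremum over all orthants attains $n^{-1/2}$. The orthant tests are not consistent in general. They are shown to be consistent as soon as one of the two laws has a density, and to keep a polynomial rate when the densities are merely bounded.

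## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ in $\mathbb R^d$, $d\ge2$. For a fixed $t\in(0,1)$, the first $k^\star=\lfloor nt\rfloor$ follow a law $P_1$ and the others a law $P_2$, with c.d.f.s $F_1$ and $F_2$. We wish to test
$$H_0:P_1=P_2\qquad\text{against}\qquad H_1:\ \Delta=\sup_x|F_1(x)-F_2(x)|>0 .$$
Building on Gombay and Horváth (1999), Holmes, Kojadinovic and Quessy (2013), henceforth HKQ, proposed tests based on lower-left orthants and on half-spaces. Their computing formulas involve only orthants whose vertex is an observation, and half-spaces whose boundary contains one. We ask how large $\Delta$ must be for such tests to be sure of seeing the change.

Some assumption is needed. Take the square with vertices $(\frac12,0),(1,\frac12),(\frac12,1),(0,\frac12)$. Let $P_1$ be uniform on its two sides of slope $-1$, and $P_2$ uniform on the other two. Both laws have uniform margins, and
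$$F_1(x)-F_2(x)=\left(\tfrac12-|x_1-\tfrac12|-|x_2-\tfrac12|\right)_+ .$$
Thus $\Delta=1/2$, but $F_1=F_2$ at every observation, and the orthant statistics stay bounded in probability. Two statements in Section 3 of HKQ therefore do not extend from $d=1$ to $d\ge2$. One identifies the supremum over all orthants with the maximum over the observations. The other is the consistency against every alternative asserted in their Proposition 2.

Earlier work covers the two extremes. The test using all orthants is always consistent (Bickel, 1969). Restricting the vertices to the observations has been common since Fasano and Franceschini (1987), and Jacobs, Namjoo and Phillips (2025) showed that the restricted statistic is unstable under the addition of one point. For half-spaces, Kim, Balakrishnan and Wasserman (2020) proved that the two-sample Cramér–von Mises test is consistent, and rate optimal when separation is measured by its own population statistic. Passing from projections to the joint c.d.f. is unstable in general (Zaitsev, 1994), although bounds exist for transport distances (Bobkov and Götze, 2024). Dimension-dependent rates are familiar when separation is measured between densities (Arias-Castro, Pelletier and Saligrama, 2018), but they then affect every test. Here the rate $n^{-1/2}$ is attainable, so any loss is due to the statistic. We know of no earlier detection rate in terms of $\Delta$ for the restricted statistics when $d\ge2$.

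We obtain the exact rates of three of the tests of HKQ, for every dimension and every degree of smoothness. We also prove a polynomial rate for the orthant tests with no smoothness at all. The main step is to bound $F_1-F_2$ everywhere by its values where the two laws put their mass.

Section 2 states these deterministic inequalities, Section 3 applies them to the tests, and Section 4 draws practical conclusions. The proofs are in the appendix.

## 2 Theoretical results for differences of distribution functions

### 2.1 Notation and setting

Write $\mu=P_1-P_2$, $\nu=P_1+P_2$ and $H=F_1-F_2$. For $a\neq0$, put
$$H_a(b)=\mu\{y:a^\top y\le b\},\qquad \Delta(a)=\sup_b|H_a(b)| .$$
Let $\mathrm da$ be the uniform probability on the half-sphere $\{|a|=1,\ a_1>0\}$, and define
$$I_S=\int H^2\,\mathrm d\nu,\qquad I_U=\iint H_a(a^\top y)^2\,\mathrm d\nu(y)\,\mathrm da .$$
The Lebesgue measure of a set $A$ is $|A|$. A *box* is a bounded product of intervals $(a_i,b_i]$.

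Given $s>0$, let $r=\lfloor s\rfloor+1$, let $\delta_vf=f(\cdot+v)-f$, and set
$$[f]_s=\sup_{v\ne0}|v|^{-s}\,\|\delta_v^rf\|_{L^1(\mathbb R^d)} .$$
The Nikol'skii class $\mathcal N(s,L)$ consists of the laws on $[0,1]^d$ whose density, extended by zero, satisfies $[f]_s\le L$. For example, $s=1$ covers densities of bounded variation. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $s$ and $L$.

### 2.2 Two inequalities for lower-left orthants

The first result says that a change of size $\Delta$ is visible, at a reduced height, on a set of mass of order $\Delta$.

**Theorem 1.** *Let $P_1,P_2\in\mathcal N(s,L)$. For all $\eta>0$ and $w\in(0,1]$,*
$$\Delta\le C\left\{\eta\,w^{1-d}+w^s+|\mu|(|H|>\eta)\right\}.\tag{1}$$
*Consequently,*
$$\nu\left(|H|>c\,\Delta^{1+(d-1)/s}\right)\ge c\,\Delta\qquad\text{and}\qquad I_S\ge c\,\Delta^{3+2(d-1)/s}.\tag{2}$$

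The second requires no regularity.

**Theorem 2.** *There exist $M>1$ and $\theta\in(0,1)$, depending only on $d$, with the following property. For any laws $P_1,P_2$, any box $B_0$, any $\eta\ge0$ and any integer $J\ge1$, there is a Borel set $A\subset B_0$ with $|A|\le2\theta^J|B_0|$ such that*
$$|\mu(B_0)|\le2^dM^{dJ}\eta+|\mu|(|H|>\eta)+|\mu|(A).\tag{3}$$

Both proofs use the fact that a box whose corners lie in $\{|H|\le\eta\}$ has $\mu$-measure at most $2^d\eta$ in absolute value. The same device underlies the sublevel set estimates of Carbery, Christ and Wright (1999). They assume that $\partial_1\cdots\partial_dH$ is bounded away from zero, whereas here it vanishes and changes sign. For Theorem 2, we count boxes by the Cauchy–Schwarz argument of Erdős (1964) and apply an alternative at every scale, in the spirit of Bourgain (1987).

### 2.3 An inequality for half-spaces

**Theorem 3.** *Let $P_1,P_2\in\mathcal N(s,L)$. For all $w\in(0,1]$,*
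$$\Delta\le C\int_{|\zeta|\le1/w}\frac{\Delta(\zeta)}{\prod_i(1+|\zeta_i|)}\,\mathrm d\zeta+Cw^s.\tag{4}$$
*Consequently, $I_U\ge c\,\Delta^{3+(d-1)/s}$.*

The proof combines the Fourier representation by ridge functions of Barron (1993) with an average over dilations of the orthant.

## 3 Detection rates of the tests for change-point detection

For $1\le k<n$ and $A\subset\mathbb R^d$, let
$$\mathbb D_n(k,A)=\frac1{\sqrt n}\sum_{i=1}^n\left\{\mathbf 1(i\le k)-\frac kn\right\}\mathbf 1_A(X_i).$$
We write $\mathbb D_n(k,x)$ when $A=\{y\le x\}$, and $\mathbb D_n(k,a,b)$ when $A=\{a^\top y\le b\}$. The statistics under study are
$$S_{n,k}=\frac1n\sum_{i=1}^n\mathbb D_n(k,X_i)^2,\qquad T_{n,k}=\max_{i\le n}|\mathbb D_n(k,X_i)|,$$
$$U_{n,k}=\frac1n\sum_{i=1}^n\int\mathbb D_n(k,a,a^\top X_i)^2\,\mathrm da .$$
The global statistic $Q_n$ is the maximum or the mean over $k$ of one of these.

The tests are calibrated as in HKQ. Let $\xi_1,\dots,\xi_n$ be i.i.d., independent of the data, with mean 0, variance 1 and $\int_0^\infty\Pr(|\xi_1|>x)^{1/2}\mathrm dx<\infty$. The process $\check{\mathbb D}_n$ is obtained from $\mathbb D_n$ by replacing $\mathbf 1_A(X_i)$ with $\xi_i\{\mathbf 1_A(X_i)-\mathbb P_nA\}$, where $\mathbb P_n$ is the empirical measure. For $\hat{\mathbb D}_n$, the observations up to $k$ and after $k$ are instead centered by their own empirical measures. A fixed number $N$ of independent multiplier sequences gives replicates $Q_n^{(1)},\dots,Q_n^{(N)}$ and the $p$-value $N^{-1}\sum_j\mathbf 1(Q_n^{(j)}\ge Q_n)$.

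All our results hold for both multiplier processes and both ways of combining over $k$. We therefore speak simply of the tests $S$, $T$ and $U$.

The laws $P_1,P_2$ may now depend on $n$. A test *detects* the change if its $p$-value tends to zero in probability. It *misses* the change if its $p$-value is asymptotically uniform on $\{0,1/N,\dots,1\}$, so that it has no power beyond its level.

**Theorem 4.** *Let $d\ge2$ and $s>0$, and let $L$ exceed a constant depending on $d$ and $s$. Put*
$$\rho_n=\begin{cases}n^{-s/(3s+2d-2)}&\text{for the test }S,\\ n^{-s/(2s+2d-2)}&\text{for the test }T,\\ n^{-s/(3s+d-1)}&\text{for the test }U.\end{cases}$$

*(i) The test detects every sequence of changes within $\mathcal N(s,L)$ for which $\Delta/\rho_n\to\infty$.*

*(ii) For every positive sequence $\varepsilon_n=o(\rho_n)$, the test misses some sequence of changes within $\mathcal N(s,L)$ with $\Delta\ge\varepsilon_n$ for all large $n$. For $S$ and $T$, these changes can be chosen to leave every $(d-1)$-dimensional margin unchanged.*

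The rates tend to $1$ as $s\to0$. Nevertheless, smoothness is needed neither for consistency nor for a polynomial rate.

**Theorem 5.** *Let $d\ge2$.*

*(i) The tests $S$ and $T$ detect any fixed pair of laws on $\mathbb R^d$ whose absolutely continuous parts differ. This includes every pair of distinct laws of which at least one has a density.*

*(ii) Let $1<p\le\infty$. There is $\alpha=\alpha(d,p)>0$ such that $S$ and $T$ detect every sequence of changes with $n^\alpha\Delta\to\infty$ between densities on $[0,1]^d$ that are bounded in $L^p$.*

*(iii) For every positive sequence $\varepsilon_n=o(n^{-1/(2d)})$, both tests miss some sequence of changes between uniformly bounded densities on $[0,1]^d$ with $\Delta\ge\varepsilon_n$ for all large $n$.*

Thus any admissible $\alpha$ is at most $1/(2d)$. The value given by our proof is much smaller, and we have not determined the best one.

## 4 Practical recommendations and illustration

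For densities of bounded variation and, more generally, for $s=1$, Theorem 4 guarantees the following rates. The last column concerns the supremum over all orthants and follows from (10) below.

| | $S$ | $T$ | $U$ | all orthants |
|---|---|---|---|---|
| $d=2$ | $n^{-1/5}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $d=3$ | $n^{-1/7}$ | $n^{-1/6}$ | $n^{-1/5}$ | $n^{-1/2}$ |

For trivariate data, halving the smallest detectable change thus takes 128 times as many observations with $S$ and 64 times as many with $T$. With the full supremum it takes 4 times as many, so the full supremum should replace $T$ whenever it can be computed.

Using all $2^d$ orthants at each observation, as Fasano and Franceschini do, is no remedy. The margins agree in Theorem 4(ii), so every orthant with vertex $x$ has $\mu$-measure $\pm H(x)$. The proof for $T$ then applies unchanged and gives the same rate.

The test $U$ has a strictly better rate than $S$ for every $s$, and a better rate than $T$ exactly when $s<d-1$, even though $\Delta$ is itself defined by orthants. The supremum over all half-spaces does better still: by (4) with $w=n^{-1/(2s)}$ and (10), it detects changes of larger order than $n^{-1/2}(\log n)^d$. This gives worst-case support to the preference for half-spaces that HKQ reached by simulation. Both statements concern the use of all directions, not of a fixed finite grid.

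The least favorable changes occur in a small, thin component separated from the bulk of the data. For other changes the tests may do much better than their guaranteed rates.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We begin with two standard approximations (see Nikol'skii, 1975). Let $h$ be the density of $\mu$, so that $[h]_s\le2L$.

**Lemma 1.** *(a) There is an even Schwartz function $K$, with Fourier transform supported in the unit ball, such that $h_w=h*K_w$ satisfies $\|h-h_w\|_1\le Cw^s$ for all $w>0$. Here $K_w=w^{-d}K(\cdot/w)$.*

*(b) If $1/w$ is an integer, there is a function $p$ that is a polynomial of degree less than $r$ on each cube of the grid of side $w$, with $\int_{[0,1]^d}|h-p|\le Cw^s$.*

*Proof.* Take an even Schwartz function $\chi$ with integral 1 and spectrum in the unit ball. Put
$$h_w=h-(-1)^r\int\delta_{wv}^rh\;\chi(v)\,\mathrm dv .$$
This proves (a), with $K=\sum_{j=1}^r(-1)^{j+1}\binom rjj^{-d}\chi(\cdot/j)$.

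For $|\beta|=r$, apply Bernstein's inequality to the differences $h_{2^jw}-h_{2^{j+1}w}$ and sum over $j\ge0$. Since $r>s$ and $\|\partial^\beta h_{2^jw}\|_1\to0$, this gives $\|\partial^\beta h_w\|_1\le Cw^{s-r}$. The Poincaré inequality of order $r$, applied to $h_w$ on each cube, yields (b). ∎

We also use the Remez inequality of Brudnyi and Ganzburg (1973). If $q$ is a polynomial on a cube $B\subset\mathbb R^k$ and $E\subset B$ has positive measure, then $\sup_B|q|\le(4k|B|/|E|)^{\deg q}\sup_E|q|$. Apply it to the part of $E$ where $|q|$ is at most twice its mean over $E$. For $k\le2d$ and $\deg q\le r+d$, we get
$$\sup_B|q|\le\frac C{|B|}\int_E|q|\qquad\text{whenever }|E|\ge2^{-d}|B|.\tag{5}$$

**Proof of Theorem 1.** We may assume that $1/w$ is an integer. Write $x=(z,u)\in[0,1]^{d-1}\times[0,1]$ and let $G(z,u)=\int_0^uh(z,v)\,\mathrm dv$. Then
$$H(z,u)=\int_{[0,z]}G(\cdot,u).\tag{6}$$
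Divide $[0,1]^{d-1}$ into $w^{1-d}$ cubes of side $w$, and fix one of them, $B$. With $p$ as in Lemma 1(b), put
$$e_B=\int_{B\times[0,1]}|h-p|,\qquad E_u=\{z\in B:|H(z,u)|>\eta\}.$$
Call $u$ *quiet* if $|E_u|\le2^{-d}|B|$. The value $0$ is quiet. Since $H$ is continuous, Fatou's lemma shows that the quiet values form a closed set.

*Suppose that $u$ is quiet.* Choose $z,z'$ independently and uniformly in $B$. Each of the $2^{d-1}$ corners of the box they span is uniform in $B$, so with probability at least $1/2$ no corner lies in $E_u$. In that case, (6) bounds the oriented integral $\int_z^{z'}G(\cdot,u)$ by $2^{d-1}\eta$ in absolute value.

The function $q=\int_0^up(\cdot,v)\,\mathrm dv$ is a polynomial of degree less than $r$ on $B$, and $\int_B|G(\cdot,u)-q|\le e_B$. Hence the polynomial $(z,z')\mapsto\int_z^{z'}q$ is bounded by $2^{d-1}\eta+e_B$ on at least half of $B\times B$. By (5), it is bounded by $C(\eta+e_B)$ on all of $B\times B$.

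Now $\sup_{z,z'}|\int_z^{z'}q|$ and $\int_B|q|$ are both norms on the polynomials of degree less than $r$. They are therefore equivalent, and by scaling the constants do not depend on $w$. It follows that
$$\int_B|G(\cdot,u)|\le C(\eta+e_B).\tag{7}$$

*Suppose that $u$ is not quiet.* Applying (5) to $p(\cdot,u)$ and $E_u$ gives
$$\int_B|h(\cdot,u)|\le C\int_B|h-p|(\cdot,u)+C\int_{E_u}|h(\cdot,u)|.\tag{8}$$

For arbitrary $u$, let $u'$ be the largest quiet value in $[0,u]$. Use (7) at $u'$ and integrate (8) over $(u',u]$ to obtain
$$\int_B|G(\cdot,u)|\le C\left\{\eta+e_B+\int_{B\times[0,1]}|h|\,\mathbf 1(|H|>\eta)\right\}.$$
Summing over $B$ and using (6) proves (1).

Finally, take $w=c_1\Delta^{1/s}$ and $\eta=c_2\Delta w^{d-1}$, with $c_1,c_2$ so small that the first two terms of (1) contribute at most $\Delta/2$. Since $|\mu|\le\nu$, both parts of (2) follow. ∎

### A.2 Proof of Theorem 2

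Normalize Lebesgue measure so that $|B_0|=1$. Put $E=\{|H|\le\eta\}$ and $M=3d\cdot4^{2^{d+1}}$.

*Construction of $A$.* Say that a box $B$ has type 1 if it contains a box $R$ whose corners all lie in $E$ and whose sides are at least $1/M$ times the corresponding sides of $B$. In that case, cut $B$ along the faces of one such $R$ into at most $3^d$ boxes, discard $R$, and call the others the children of $B$. Otherwise $B$ has type 2, and its children are the $M^d$ boxes obtained by cutting each side into $M$ equal parts.

Starting from $B_0$, continue for $J$ generations. Let $A$ be the part of $E$ covered by the boxes of generation $J$. At most $M^{dJ}$ boxes have been discarded, and each satisfies $|\mu(R)|\le2^d\eta$. This gives (3), and it remains to bound $|A|$.

Each box of generation $J$ has a word $\omega\in\{1,2\}^J$ listing the types of its ancestors.

*Words with at least $J/2$ ones.* The children of a box of type 1 fill at most a fraction $1-M^{-d}$ of it. Let $j(B)$ be the number of ancestors of $B$ of type 1. By induction, the sum of $|B|(1-M^{-d})^{-j(B)}$ over any generation is at most 1. The boxes with such words therefore have total volume at most $(1-M^{-d})^{J/2}$.

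*Words with at least $J/2$ twos.* Fix such a word $\omega$, and let $A_\omega$ be the corresponding part of $A$. For a box $B$, choose $x,x'$ independently and uniformly in $B$. Let $\beta(B)$ be the probability that all $2^d$ corners of the box they span lie in $A_\omega$. Applying the Cauchy–Schwarz inequality once in each coordinate gives $\beta(B_0)\ge|A_\omega|^{2^d}$.

Fix $i$, let $I$ be the $i$th side of $B$, and condition on the other coordinates of $x$ and $x'$. The event defining $\beta(B)$ then reads $x_i,x_i'\in Y$ for some $Y\subset I$, and it has probability $(|Y|/|I|)^2$. By Jensen's inequality,
$$|B|\,\beta(B)\le\sum_{B'}|B'|\,\beta(B')\tag{9}$$
whenever $B$ is cut into slabs $B'$ orthogonal to the $i$th axis. By iteration, (9) holds for every grid partition of $B$.

If $B$ has type 2, the event forces $|x_i-x_i'|<|I|/M$ for some $i$, because $A_\omega\subset E$. Let $y_1,\dots,y_M$ be the relative measures of $Y$ in the $M$ equal parts of $I$. The conditional probability that $x_i,x_i'\in Y$ and $|x_i-x_i'|<|I|/M$ is at most
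$$\frac1{M^2}\sum_{|l-l'|\le1}y_ly_{l'}\le\frac3M\cdot\frac1M\sum_ly_l^2 .$$
The expectation of $M^{-1}\sum_ly_l^2$ is the mean of $\beta$ over the $M$ slabs. Apply (9) to each slab and sum over $i$. For a box of type 2 and its children, (9) thus holds with the additional factor $3d/M$ on the right.

Discarded boxes, and all other boxes disjoint from $A_\omega$, have $\beta=0$. The boxes that meet $A_\omega$ have the types prescribed by $\omega$. Passing through the $J$ generations and using $\beta\le1$ in the last one, we get
$$|A_\omega|^{2^d}\le\beta(B_0)\le(3d/M)^{J/2}=4^{-2^dJ}.$$
Hence $|A_\omega|\le4^{-J}$, and there are at most $2^J$ words.

Altogether, $|A|\le(1-M^{-d})^{J/2}+2^{-J}\le2\theta^J$ with $\theta=(1-M^{-d})^{1/2}$. ∎

### A.3 Proof of Theorem 3

Fix $x\in[0,1]^d$ and let $R=[-2,0]^d$. For $y\in[0,1]^d$ and $\tau\in[1,2]$, we have $\mathbf 1(y\le x)=\mathbf 1_R\{\tau(y-x)\}$. Put $\Psi=\mathbf 1_R*K_w$. By Lemma 1(a),
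$$\int\Psi\{\tau(y-x)\}h(y)\,\mathrm dy=\int\mathbf 1_R\{\tau(y-x)\}h_{w/\tau}(y)\,\mathrm dy$$
differs from $H(x)$ by at most $Cw^s$. Moreover, $\Psi(y)=\int\widehat\Psi(\zeta)e^{\mathrm i\zeta^\top y}\mathrm d\zeta$, where
$$|\widehat\Psi(\zeta)|\le C\,\mathbf 1(|\zeta|\le1/w)\prod_i(1+|\zeta_i|)^{-1}.$$

Average over $\tau$ with respect to a fixed smooth probability density supported in $[1,2]$, and let $g$ be its characteristic function. We find that $H(x)$ is within $Cw^s$ of
$$\int\widehat\Psi(\zeta)\int g\{\zeta^\top(y-x)\}\,\mathrm d\mu(y)\,\mathrm d\zeta .$$
The function $g$ is Schwartz, so integration by parts bounds the inner integral by $\|g'\|_1\Delta(\zeta)$. This proves (4).

The function $\Delta(\cdot)$ is even and homogeneous of degree zero. Put $Z=\int\Delta(a)^3\mathrm da$. On the shell $2^{j-1}<|\zeta|\le2^j$, $j\ge1$, the integral of $\Delta(\zeta)^3$ is at most $C2^{jd}Z$. The integral of $\prod_i(1+|\zeta_i|)^{-3/2}$ is at most $C2^{-j/2}$, since some coordinate has order $2^j$.

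By Hölder's inequality, this shell contributes at most $C2^{j(d-1)/3}Z^{1/3}$ to (4). The unit ball contributes at most $CZ^{1/3}$. As $d\ge2$, summation gives
$$\Delta\le Cw^{-(d-1)/3}Z^{1/3}+Cw^s .$$
Taking $w=c\Delta^{1/s}$ yields $Z\ge c\Delta^{3+(d-1)/s}$.

Finally, $H_a$ is absolutely continuous and $|\mu|\le\nu$. For every $b$,
$$\int H_a(a^\top y)^2\,\mathrm d\nu(y)\ge\left|\int_{-\infty}^bH_a^2\,\mathrm dH_a\right|=\tfrac13|H_a(b)|^3 .$$
Therefore $I_U\ge Z/3$. ∎

### A.4 Proofs of Theorems 4 and 5

A lemma reduces both theorems to deterministic estimates. Fix a law $P_0$ with a density $f_0\in C^\infty(\mathbb R^d)$ that is positive exactly on $(1/2,1)^d$.

**Lemma 2.** *(a) The test $S$ detects the change if $nI_S\to\infty$, and $U$ does if $nI_U\to\infty$. The test $T$ does if $n\,\nu(|H|>\eta_n)\to\infty$ for some $\eta_n$ with $\sqrt n\,\eta_n\to\infty$.*

*(b) Suppose that $P_j=(1-\pi_n)P_0+\pi_nR_{j,n}$ for $j=1,2$, where $\pi_n\to0$ and the $R_{j,n}$ are laws on $[0,1/2]^d$. Then $S$ misses the change if $nI_S\to0$, $U$ does if $nI_U\to0$, and $T$ does if $\sqrt n\,\|H\|_{L^\infty(\nu)}\to0$.*

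*Proof.* Let $A$ range over orthants, half-spaces and $\mathbb R^d$. The sets $\{1,\dots,k\}\times A$ form a Vapnik–Červonenkis class whose index is bounded in terms of $d$. For independent pairs $(W_i,Y_i)\in\mathbb R\times\mathbb R^d$ with arbitrary laws, the usual maximal inequality (Pollard, 1990, Section 7) gives
$$\mathrm E\max_k\sup_A\left|\sum_{i\le k}\left[W_i\mathbf 1_A(Y_i)-\mathrm E\{W_i\mathbf 1_A(Y_i)\}\right]\right|\le C\Big(\sum_i\mathrm EW_i^2\Big)^{1/2}.$$
Taking $W_i=\xi_i$ shows that the multiplier processes, and hence all replicates, are $O_P(1)$. Taking $W_i=1$ shows that
$$\mathbb D_n(k,A)=\sqrt n\,\kappa_{n,k}\,\mu(A)+\mathbb D_n^\circ(k,A),\qquad\sup_{k,A}|\mathbb D_n^\circ(k,A)|=O_P(1).\tag{10}$$
Here $\mathbb D_n^\circ$ is the centered process and $\kappa_{n,k}=(k\wedge k^\star)\{n-(k\vee k^\star)\}/n^2$.

By the triangle inequality, $S_{n,k}^{1/2}$, $U_{n,k}^{1/2}$ and $T_{n,k}$ are within $O_P(1)$, uniformly in $k$, of $\kappa_{n,k}$ times
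$$\Big\{\sum_iH(X_i)^2\Big\}^{1/2},\qquad\Big\{\sum_i\int H_a(a^\top X_i)^2\mathrm da\Big\}^{1/2},\qquad\sqrt n\max_i|H(X_i)|,\tag{11}$$
respectively.

(a) A sum of independent $[0,1]$-valued variables tends to infinity in probability if its mean does. Apply this to the two sums in (11) and to $\sum_i\mathbf 1\{|H(X_i)|>\eta_n\}$. Since $\kappa_{n,k}$ is bounded away from zero for $k^\star/2\le k\le k^\star$, we get $Q_n\to\infty$ in probability.

(b) Let $Y_i$ be i.i.d. with law $P_0$, and let $b_i$ be independent Bernoulli$(\pi_n)$ variables, independent of the $Y_i$. Realize the data so that $X_i=Y_i$ when $b_i=0$. Apply the maximal inequality to both samples, with $W_i=b_i$ and with $W_i=\xi_ib_i$. After division by $\sqrt n$, the centered partial sums of the two samples differ uniformly by $O_P(\pi_n^{1/2})$, with or without multipliers.

The empirical measures used for centering differ by at most $\max_kk^{-1}\sum_{i\le k}b_i$ or its time reversal. Both are $O_P(\pi_n)$ by Doob's inequality for reversed martingales. Thus $\mathbb D_n^\circ$ and the $N$ multiplier processes are uniformly within $o_P(1)$ of their versions computed from the $Y_i$.

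For an i.i.d. sample, these $N+1$ processes converge jointly to independent copies of a tight centered Gaussian process with covariance
$$(\lambda\wedge\lambda'-\lambda\lambda')\{P_0(A\cap A')-P_0(A)P_0(A')\},$$
where $k=\lfloor n\lambda\rfloor$. This is Theorem 2 of HKQ, with $N$ multiplier sequences as in the proof of their Proposition 1. Since $P_0$ has a density, the limit is continuous in $(\lambda,x)$ and in $(\lambda,a,b)$. It vanishes for $x\in[0,1/2]^d$.

Furthermore, $\mathbb P_n\to P_0$ weakly in probability. The observations lie in $[0,1/2]^d\cup[1/2,1]^d$ and become dense in the second cube. Hence the statistic computed from $\mathbb D_n^\circ$ and the $N$ replicates converge jointly to i.i.d. limits.

Each limit is a continuous seminorm of the Gaussian process, or the square of one, and is not almost surely zero. Such a variable has no atom in $(0,\infty)$ (Tsirelson, 1975), and none at $0$ by the zero–one law for subspaces.

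Under the assumptions of (b), the relevant quantity in (11) is $o_P(1)$. Replacing $\mathbb D_n^\circ$ by $\mathbb D_n$ therefore does not alter the limit. The rank of $Q_n$ among the $N+1$ values is thus asymptotically uniform. ∎

**Proof of Theorem 4(i).** Combine Lemma 2(a) with (2) for $S$, and with Theorem 3 for $U$. For $T$, use (2) and $\eta_n=c\Delta^{1+(d-1)/s}$. The assumption gives both $\sqrt n\,\eta_n\to\infty$ and $n\Delta\to\infty$. ∎

**Proof of Theorem 4(ii).** For small $m,w>0$, we shall construct smooth functions $h$ and $g\ge|h|$ supported in $[0,1/2]^d$, with $\int h=0$. Their $L^1$ norms will be at most $Cm$, and those of their derivatives of order $r$ at most $Cmw^{-r}$. It follows that
$$[g]_s+[h]_s\le Cm\sup_v|v|^{-s}\min\{1,(|v|/w)^r\}\le Cmw^{-s}.$$
Put $\pi_n=\int g\le Cm$, and let $P_1,P_2$ have the densities $(1-\pi_n)f_0+g\pm h/2$.

Both constructions give $\Delta\ge cm$. We take $m=\varepsilon_n/c$ and $w=\rho_n^{1/s}$, so that $m=o(w^s)$. If $L>[f_0]_s$, both laws belong to $\mathcal N(s,L)$ for large $n$. It remains to check the conditions of Lemma 2(b).

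*The tests $S$ and $T$: a spherical shell.* Let $x_0=(1/4,\dots,1/4)$ and $q(x)=1/25-|x-x_0|^2$. Take a probability density $\varphi\in C_c^\infty(0,1)$ and define
$$H(x)=\frac m{(d-1)!}\int\{q(x)-wv\}_+^{d-1}\varphi(v)\,\mathrm dv .$$
This function is smooth and supported in the ball of radius $1/5$ about $x_0$. It is therefore the distribution function of $h=\partial_1\cdots\partial_dH$, and all $(d-1)$-dimensional margins of $h$ vanish. Since $\partial_i\partial_jq=0$ for $i\ne j$,
$$h=\frac mw\,\varphi(q/w)\prod_i\partial_iq .$$
Let $g=(m/w)\varphi(q/w)$. Both $g$ and $h$ are carried by the shell $\{0<q<w\}$, which has volume at most $Cw$ and on which $|\partial_iq|\le1$. The required bounds on $g$ and $h$ follow.

At the center, $H(x_0)\ge cm$. On the shell, however, $0\le H\le mw^{d-1}$, and $H=0$ on the support of $P_0$. Thus
$$\|H\|_{L^\infty(\nu)}\le mw^{d-1},\qquad I_S\le Cm^3w^{2d-2}.\tag{12}$$
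With the rate for $T$, the first bound is $o(\rho_n^{1+(d-1)/s})=o(n^{-1/2})$. With the rate for $S$, the second is $o(\rho_n^{3+2(d-1)/s})=o(1/n)$.

*The test $U$: a flat slab.* Write $y=(y_1,y')$ and $a=(a_1,a')$. Fix an integer $\ell$ with $2\ell\ge s+d-1$. Choose nonzero functions $\psi\in C_c^\infty(0,1)$ and $0\le\chi\in C_c^\infty((0,1/2)^{d-1})$, and a function $\bar\psi\in C_c^\infty(0,1)$ with $\bar\psi\ge|\psi^{(\ell)}|$. Set
$$h(y)=\frac mw\,\psi^{(\ell)}(y_1/w)\chi(y'),\qquad g(y)=\frac mw\,\bar\psi(y_1/w)\chi(y').$$
These satisfy the required bounds, and $\Delta\ge m\|\psi^{(\ell-1)}\|_\infty\int\chi$.

We have $h=mw^{\ell-1}\partial_1^\ell\Phi$, where $\Phi(y)=\psi(y_1/w)\chi(y')$. If $j\ge2$, $a_j\ne0$ and $\sigma$ is smooth, integration by parts gives
$$\int\sigma(a^\top y)\,\partial_1^\ell\Phi\,\mathrm dy=(a_1/a_j)^\ell\int\sigma(a^\top y)\,\partial_j^\ell\Phi\,\mathrm dy .$$
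Let $\sigma$ approximate the indicator of a half-line, and note that $\|\partial_j^\ell\Phi\|_1\le Cw$. Together with $\|h\|_1\le Cm$, this yields
$$\Delta(a)\le Cm\min\{1,(w/|a'|)^\ell\}.$$
As $2\ell>d-1$, we obtain $\int\Delta(a)^2\mathrm da\le Cm^2w^{d-1}$. The part of $\nu$ in the slab has mass $2\pi_n$, so it contributes at most $Cm^3w^{d-1}$ to $I_U$.

Now let $y$ lie in the support of $P_0$. If $|a'|\le1/(8\sqrt d)$ and $w\le1/4$, the half-space $\{z:a^\top z\le a^\top y\}$ contains the support of $h$, and so $H_a(a^\top y)=0$. The remaining directions contribute at most $Cm^2w^{2\ell}$. Altogether,
$$I_U\le Cm^3w^{d-1}+Cm^2w^{s+d-1}=o\big(\rho_n^{3+(d-1)/s}\big)=o(1/n).\qquad∎$$

**Proof of Theorem 5.** (i) By Lemma 2(a), both tests detect a fixed pair unless $H=0$ $\nu$-almost everywhere. Suppose that this is so, and let $\mu=\mu_{\rm ac}+\mu_{\rm sing}$ be the Lebesgue decomposition. Taking $\eta=0$ and $J\to\infty$ in (3) gives $|\mu(B)|\le|\mu_{\rm sing}|(B)$ for every box $B$. Hence $|\mu_{\rm ac}(B)|\le2|\mu_{\rm sing}|(B)$, and Lebesgue's differentiation theorem gives $\mu_{\rm ac}=0$. If one of the two laws has a density, this forces $P_1=P_2$.

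(ii) Here constants may depend on $d$, $p$ and the $L^p$ bound. Apply (3) to $B_0=(0,x]$, where $x\in[0,1]^d$ and $|H(x)|=\Delta$. Hölder's inequality gives $|\mu|(A)\le C\theta^{J(1-1/p)}$. Take the least $J\ge1$ for which this bound is at most $\Delta/3$. Then
$$M^{dJ}\le C\Delta^{-\gamma},\qquad\gamma=\frac{d\log M}{(1-1/p)\log(1/\theta)} .$$
With $\eta=\Delta/(3\cdot2^dM^{dJ})$, inequality (3) yields $\nu(|H|>c\Delta^{1+\gamma})\ge\Delta/3$. Lemma 2(a) now applies to both tests with $\alpha=1/(3+2\gamma)$.

(iii) Use the spherical shell with $w=n^{-1/(2d)}$ and $m=\varepsilon_n/c=o(w)$. Then $\|g\|_\infty\to0$, so the densities are uniformly bounded. By (12), the conditions of Lemma 2(b) hold for both $S$ and $T$. ∎
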